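# When Can Rewards Replace a Mentor? Reinforcement Learning Under Realizability with Few Requests for Help

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing a small class that contains the optimal action-value function does not make reinforcement learning tractable. Imitating a mentor does, but the number of queries then grows polynomially in the inverse accuracy. We ask for which classes an agent that also observes rewards can manage with polylogarithmically many queries and polynomially many episodes. A positive answer was known for linear classes when the agent can reset the state. We show that for general classes the answer is governed by a scale-sensitive star number. If the star number is small, polylogarithmically many queries yield a near-optimal policy and $\sqrt T$ regret in stochastic MDPs. This needs no state resets, Bellman completeness, action gap, or bound on the eluder dimension. Our query bound is worst-case optimal up to logarithmic factors for two actions. Conversely, a small star number is necessary in every parametric family that is closed under shifts and products with linear functions.

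## 1. Introduction

An agent can learn from its own rewards or from someone who already knows the task. Rewards are cheap, but they can be almost useless. Even if the optimal action-value function $Q^*$ is linear in known features, finding a good policy may take exponentially many episodes (Weisz et al., 2021, 2022; Wang et al., 2021). A mentor removes this obstacle, but a mentor's time is expensive. An imitator that wants to come within $\varepsilon$ of optimal generally needs at least order $1/\varepsilon$ queries, since its remaining errors become harder to find as they become rarer.

Amortila et al. (2022) asked how little expert input is needed when the two sources are combined. They showed that order $\log(1/\varepsilon)$ queries can suffice. Their method needs a linear class and the ability to return to the previous state. For action values it also needs deterministic transitions. This leaves two questions. Is such a saving possible in ordinary online interaction with a stochastic environment? If so, what property of the class makes it possible?

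We answer both with an idea from safe learning. Plaut et al. (2026) bound the damage done by an agent as the product of the *frequency* of its errors and their *magnitude*. Randomly timed queries to a mentor control the frequency. A separate familiarity test, based on a given metric, controls the magnitude. We have no metric, so we learn a bound on the magnitude from rewards. This looks circular, because the agent's errors bias its rewards. However, the bias is at most the damage that we are trying to bound, and the two cancel.

### 1.1 Our Model

The agent plays episodes of length $H$ in an unknown MDP with $A$ actions. It knows a class $\mathcal F$ that contains $Q^*$ up to a small tolerance. At its current state it may ask a mentor for an optimal action. It cannot return to an earlier state within an episode. We want it to meet two requirements:

1. It should find an $\varepsilon$-optimal policy in a number of episodes polynomial in $1/\varepsilon$.
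2. Its number of queries should be polynomial in $\log(1/\varepsilon)$.

### 1.2 Our Contribution

The upper bounds come from three reductions.

*First reduction.* To learn a good policy, it suffices to find a state at which a given bad policy errs, with modest probability. This step uses a known mistake bound.

*Second reduction.* Rewards reveal where to look for such a state. One query hits an error with probability $\tilde\Omega(1/(HA\theta))$, however rare the errors are. Here $\theta$ is a disagreement coefficient of $\mathcal F$. This is the main new step.

*Third reduction.* The search can be carried out at little cost in reward, which gives a regret bound.

We then prove two lower bounds. Together the results give the following.

**Theorems 4–8 (Informal).** *For every finite class $\mathcal F$, $\tilde O(HA\theta\log|\mathcal F|)$ queries suffice for a near-optimal policy, and also for regret $\tilde O(A\theta\log|\mathcal F|\sqrt{HT})$. For $A=2$, some classes need this many queries up to logarithmic factors. A parametric family with a natural closure property meets both requirements if and only if its star number is polynomial in its dimension and in $\log(1/\varepsilon)$.*

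**Thus rewards can take over almost all of the mentor's work unless the class can hide a large change of value at any one of many rare inputs.** For linear $Q^*$ and an optimal mentor, this resolves the stochastic, reset-free case that Amortila et al. (2022) left open. It also covers classes with exponential eluder dimension.

## 2. Prior Work

We group earlier results by the feedback that they use.

### 2.1 Rewards Alone

Positive results add assumptions to realizability. Examples are Bellman completeness with a bounded Bellman eluder dimension (Jin et al., 2021), an action gap with state revisiting (Li et al., 2021), and coverability with a local simulator (Mhammedi et al., 2024). We make none of these assumptions.

### 2.2 A Mentor Alone

Standard guarantees for imitation have query counts polynomial in $1/\varepsilon$ (Ross et al., 2011; Foster et al., 2024). This remains true for Viano et al. (2026), who show that realizability of the expert's action values suffices for interactive imitation. It is also true of what follows from the optimal regret bound for inverse linear optimization (Sakaue, 2026). Sekhari et al. (2023) query selectively, but their counts depend on an eluder dimension and on how often the expert's margin is small.

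### 2.3 Rewards and a Mentor

The closest paper is Amortila et al. (2022). Their algorithm makes $O(d\log(B/\varepsilon))$ queries when the expert's state values are linear in dimension $d$, with parameter norm at most $B$. The differences are as follows:

1. They need state resets, and for action values they need deterministic transitions. We need neither.
2. They treat linear classes. We treat arbitrary classes and identify which ones admit the saving.
3. We also bound regret.
4. Their expert may be suboptimal, their algorithm is computationally efficient, and their query count does not grow with $H$ or $A$. Our result has none of these features.

### 2.4 Other Related Work

The separation of frequency from magnitude comes from Plaut et al. (2025, 2026). Their agents never observe rewards and aim to avoid irreversible errors.

Our complexity measures are $L_1$ and $L_\infty$ variants of the disagreement coefficient and star number of active learning (Hanneke, 2007; Hanneke and Yang, 2015). Foster et al. (2021) introduced real-valued versions, and Li et al. (2022) relate the star number to the eluder dimension. Sampling in proportion to a worst-case loss appears in Beygelzimer et al. (2009) and Langberg and Schulman (2010). Our reward tests are Scheffé tests (Devroye and Lugosi, 2001). The lock in Theorem 7 is a simplified form of the construction of Weisz et al. (2022), which Amortila et al. (2022) also use.

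## 3. Preliminaries

### 3.1 MDPs, Classes, and Mentors

The state space is countable and is divided into $H\ge2$ layers. There are $A\ge2$ actions. The initial state, transitions, and rewards may be random. Rewards are nonnegative and sum to at most 1 along every trajectory.

We use $V^\pi,Q^\pi,V^*,Q^*$ as usual. Without an argument, $V^\pi$ and $V^*$ are averaged over the initial state. A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$. Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. For any way of acting, the episode's return $R$ satisfies the performance difference identity (Kakade and Langford, 2002):

$$V^*-\mathbb E[R]=\mathbb E\sum_{h=1}^H\Delta(s_h,a_h).\tag{1}$$

Likewise, $Q^*(s,a)-Q^\pi(s,a)$ is the expected sum of the gaps that $\pi$ incurs after $(s,a)$.

A *class* $\mathcal F$ is a set of functions $\mathcal Z\to[-1,1]$. Each pair $(s,a)$ has a known label $z(s,a)\in\mathcal Z$, such as a feature vector. We write $f(s,a)$ for $f(z(s,a))$.

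Fix $\varepsilon\in(0,1/2]$. An instance is *$\varepsilon$-realizable by $\mathcal F$* if:

1. some $f\in\mathcal F$ satisfies $|Q^*(s,a)-f(s,a)|\le\varepsilon/(400H)$ for all $(s,a)$; and
2. every answer $a^m$ given by the mentor at a state $s$ satisfies $\Delta(s,a^m)\le\varepsilon/(400H)$.

Exact realizability with an optimal mentor is a special case. The mentor may break ties arbitrarily.

### 3.2 Objectives

A *learner for $(\mathcal F,\varepsilon)$* outputs an $\varepsilon$-optimal policy with probability at least $2/3$ on every $\varepsilon$-realizable instance with the given $H$ and $A$. The output policy cannot query. Over $T$ episodes with returns $R_1,\dots,R_T$, the *regret* is $TV^*-\mathbb E\sum_tR_t$.

### 3.3 Further Technical Definitions

For a discrete measure $\nu$ on $\mathcal Z$ with total mass at most 1, let $\|f\|_\nu=\int|f|\,d\nu$. The *disagreement coefficient* is

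$$\theta(\mathcal F,\varepsilon)=\max\left\{1,\ \sup_{\nu,\ f_0\in\mathcal F,\ r\ge\varepsilon}\ \frac1r\int\sup_{f\in\mathcal F:\ \|f-f_0\|_\nu\le r}|f-f_0|\,d\nu\right\}.$$

The *star number* $\mathfrak s(\mathcal F,\varepsilon)$ is the largest $m\ge0$ for which there are $\lambda\ge\varepsilon$, points $z_1,\dots,z_m$, and functions $f_0,\dots,f_m\in\mathcal F$ such that, for all distinct $i,j\in[m]$,

$$|f_i(z_i)-f_0(z_i)|\ge m\lambda\qquad\text{and}\qquad|f_i(z_j)-f_0(z_j)|\le\lambda .$$

The first condition is also required when $m=1$. Both quantities are at most $2/\varepsilon$. Appendix E proves the following.

**Lemma 1.** *$\theta(\mathcal F,\varepsilon)\le5(\mathfrak s(\mathcal F,\varepsilon)+1)^2\ln(2/\varepsilon)$.*

Our algorithms use a finite set $\bar{\mathcal F}\subseteq\mathcal F$ that covers $\mathcal F$ within $\varepsilon/(400H)$ in supremum norm. Let $M=|\bar{\mathcal F}|$. For finite classes we can take $M=|\mathcal F|$. Put $\zeta=\varepsilon/(200H)$ and fix $f^*\in\bar{\mathcal F}$ with $|Q^*-f^*|\le\zeta$. Let $\theta$ be any upper bound on $\theta(\mathcal F,\varepsilon)$.

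Define $\Delta_f(s,a)=\max_bf(s,b)-f(s,a)$, so that $|\Delta_{f^*}-\Delta|\le2\zeta$. We say that $f$ *accepts* $a$ at $s$ if $\Delta_f(s,a)\le3\zeta$, and *rejects* it otherwise. Thus $f^*$ accepts every answer of the mentor. A state $s$ is an *error* of a deterministic policy $\pi$ if $f^*$ rejects $\pi(s)$.

## 4. First Reduction: Learning a Good Policy → Finding Errors

### 4.1 The Error-Finding Model

An *error finder* receives a deterministic policy $\pi$, plays some episodes, and makes at most one query. It has *success probability $p$* if, whenever $\pi$ is not $\varepsilon/2$-optimal, it queries at an error of $\pi$ with probability at least $p$. It need not know whether it succeeded. This is an unreliable form of an equivalence query (Angluin, 1988).

### 4.2 The Reduction

The weight update below is due to Joshi et al. (2025). It extends the halving algorithm (Littlestone, 1988) to problems with several correct answers.

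**Algorithm 1.** Give each $f\in\bar{\mathcal F}$ weight 1, and let $K=\lceil(2\log_2M+8\ln(2/\delta))/p\rceil$.

1. For $k=1,\dots,K$:
   - Let $\pi_k(s)$ be an action accepted at $s$ by the largest total weight.
   - Call the error finder on $\pi_k$.
   - If it queries at $s$ and receives $a^m$, set to zero the weight of each $f$ that rejects $a^m$. Then double the weight of each $f$ that rejects $\pi_k(s)$.
2. Evaluate each $\pi_k$ for $\lceil8\varepsilon^{-2}\ln(4K/\delta)\rceil$ episodes. Output the one with the best average return.

**Theorem 2 (First reduction).** *Given an error finder with success probability $p$, Algorithm 1 makes at most $K$ queries and outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

The proof is in Appendix A. Querying at a uniformly random step guarantees only $p=\Omega(\varepsilon/H)$. The next reduction removes the factor $\varepsilon$.

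## 5. Second Reduction: Finding Errors → Observing Rewards

### 5.1 Probes

Fix $\pi$. The finder builds nested sets $\bar{\mathcal F}=\mathcal F_0\supseteq\mathcal F_1\supseteq\cdots$. The actions *allowed at level $j$* are

$$\mathcal A_j(s)=\{\pi(s)\}\cup\{a:\Delta_f(s,a)=0\text{ for some }f\in\mathcal F_j\}.$$

A *level-$j$ probe* is the following episode. Independently at each step, with probability $1/H$, a uniformly random action is proposed. If nothing is proposed, the agent plays $\pi(s)$. If an allowed action is proposed, the agent plays it. If any other action is proposed, the agent *refuses* it and follows $\pi$ from that step to the end. Step $h$ is *live* if there was no refusal before step $h$.

A probe with at least one proposal and no refusal yields a *sample* $(s,a,Y)$. Here $(s,a)$ is the pair at the last proposal, and $Y$ is the reward collected from that step on.

### 5.2 The Reduction

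Let $J=\lceil\log_2(2e/\varepsilon)\rceil$, $r_j=2^{-j}$, and $L=8\ln(4(J+1)M^3)$.

**Algorithm 2.** Draw $\hat\jmath$ uniformly from $\{0,\dots,J\}$.

1. For $j=0,\dots,\hat\jmath$, run $n_j=\lceil L/r_j^2\rceil$ level-$j$ probes. Let $\mathcal F_{j+1}$ contain those $f\in\mathcal F_j$ that satisfy
$$\Big|\frac1{n_j}\sum_{\text{samples}}\sigma(s,a)\big(f(s,a)-Y\big)\Big|\le4r_j$$
for every test $\sigma=\operatorname{sign}(f'-f'')$ with $f',f''\in\bar{\mathcal F}$.
2. Let $U(s)=\max_{f\in\mathcal F_{\hat\jmath+1}}\Delta_f(s,\pi(s))$, with $U=0$ if the set is empty.
3. Run $\lceil1/(32A\theta r_{\hat\jmath})\rceil$ fresh level-$\hat\jmath$ probes. At each live step, raise an alarm with probability $U(s)/(4H)$. Query at the first alarm only. Alarms do not affect the actions played.

**Theorem 3 (Second reduction).** *Algorithm 2 plays $O(L/\varepsilon^2)$ episodes and has success probability*

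$$p=\frac1{2048(J+1)HA\theta}.$$

*More precisely, suppose that $\pi$ is not $\varepsilon/2$-optimal. Then with probability at least $p$, the algorithm both queries at an error and satisfies $\sum_t(V^*-\mathbb E[R_t\mid\text{past}])=O(A\theta L/\varepsilon)$, where the sum is over its episodes.*

The proof is in Appendix B. Substituting this $p$ into Theorem 2 gives our query bound.

**Theorem 4 (Final query bound).** *Let $\delta\le1/2$. On every $\varepsilon$-realizable instance, Algorithms 1 and 2 output an $\varepsilon$-optimal policy with probability at least $1-\delta$. They use*

$$O\big(HA\theta\log(M/\delta)\log(1/\varepsilon)\big)\ \text{queries}\qquad\text{and}\qquad\tilde O\big(HA\theta\log^2(M/\delta)/\varepsilon^2\big)\ \text{episodes}.$$

### 5.3 Key Proof Idea

Let $G$ be the expected sum of the gaps of $\pi$ along a probe. Suppose that $U(s)$ bounds the gap at $s$, and that we query in proportion to $U$. Then

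$$G\ \lesssim\ \underbrace{\Pr[\text{the query hits an error}]}_{\text{frequency}}\ \times\ \underbrace{\mathbb E\textstyle\sum_hU(s_h)}_{\text{magnitude}}.$$

The returns $Y$ estimate $Q^\pi$ rather than $Q^*$. On average these differ by at most $G$, because the difference is a sum of later gaps. The tests therefore locate $f^*$ to within $O(G)$ on average. The disagreement coefficient turns this into a pointwise bound $U$ with $\mathbb E\sum_hU(s_h)=O(HA\theta G)$.

Now $G$ cancels, and the frequency is $\Omega(1/(HA\theta))$. Rarer errors make the rewards more accurate, which narrows the search by the same factor. We do not know $G$, so we guess it with $r_{\hat\jmath}$.

No eluder dimension appears because each call concerns one fixed policy, and its sets $\mathcal F_j$ are discarded afterward. Only the mentor's answers are carried from one policy to the next.

## 6. Third Reduction: Low Regret → Learning a Good Policy

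### 6.1 The Reduction

A call to the finder can be costly if it guesses a level that is too fine. We stop such calls by comparing their returns with those of the best policy found so far.

Fix $T\ge4$. Take the cover $\bar{\mathcal F}$, the coefficient $\theta=\theta(\mathcal F,T^{-1/2})$, and the value $p$ of Theorem 3 at accuracy $T^{-1/2}$. Let $\Lambda=\ln(MHAT)$. Let $K$ be the number of calls in Algorithm 1 for success probability $p/2$ and $\delta=T^{-2}$.

**Algorithm 3.** Start with any policy $\hat\pi$. For $\varepsilon=1/2,1/4,\dots$, until $T$ episodes have been played, set $B=CA\theta\Lambda/\varepsilon$ for a large absolute constant $C$, and do the following.

1. Play $\hat\pi$ for $\lceil KB/\varepsilon\rceil$ episodes. Let $v$ be the average return.
2. Run Algorithm 1 at accuracy $\varepsilon$, with $K$ calls to Algorithm 2. Cut off any call or evaluation as soon as $\sum_t(v-R_t)$, summed over its own episodes, exceeds $B$.
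3. Replace $\hat\pi$ by the empirically best policy whose evaluation was not cut off, if there is one.

**Theorem 5 (Third reduction and final regret bound).** *On every $T^{-1/2}$-realizable instance, Algorithm 3 makes $O(HA\theta\Lambda\log^2T)$ queries and has regret $O(A\theta\Lambda\sqrt{HT\log T})$.*

The proof is in Appendix C.

## 7. When Rewards Cannot Replace the Mentor

### 7.1 Two Lower Bounds

The proofs for this section are in Appendix D. We first show that the product $H\theta\log M$ in Theorem 4 cannot be improved in general.

**Theorem 6 (The product is necessary).** *Let $m,n,D,N$ be positive integers, let $\varepsilon\le1/(4m)$, and put $\ell=\lceil\log_2(8(N+1))\rceil$. There is a class $\mathcal F$ with $\theta(\mathcal F,\varepsilon)\le4m$ and $|\mathcal F|\le(mn2^\ell)^D$ for which the following holds. With $A=2$ and $H=n+\ell$, every learner that plays at most $N$ episodes makes at least $mnD/32$ expected queries on some exactly realizable instance.*

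For $n\ge\ell$, this is $\Omega\big(H\theta(\mathcal F,\varepsilon)\log|\mathcal F|/\log(NH/\varepsilon)\big)$.

We next show that *every* large star is an obstacle, provided that the class can also hide rewards. Some such proviso is needed. Suppose that $Q^*$ is exactly the indicator of one unknown label. The agent can pick a random first action and then keep choosing actions with the same label. Its return is 1 exactly when the label is right, so it needs no mentor.

A small linear factor is enough to hide rewards. The *$k$-gating* of $\mathcal F$ is

$$\mathcal F^{[k]}=\Big\{(z,c,\phi)\mapsto\tfrac12(f(z)-c)\langle\phi,w\rangle:\ f\in\mathcal F,\ w\in\mathbb R^k,\ \|w\|_2\le1\Big\},$$

where the inputs satisfy $c\in[-1,1]$ and $\|\phi\|_2\le1$.

**Theorem 7 (Every star is an obstacle).** *Let $\mathcal F$ be any class and let $N\ge1$. Let $v\ge4$ be an integer with $e^{v/8}\ge48(N+1)v(v+1)$. Put $H=v(v+1)$, $A=v+1$, and $m=\lfloor\mathfrak s(\mathcal F,\varepsilon)/(3200H)\rfloor$. If $m\ge1$, there is $\varepsilon'\in[\varepsilon,1/8]$ such that every learner for $(\mathcal F^{[v^4]},\varepsilon')$ that plays at most $N$ episodes makes at least $m/128$ expected queries on some instance.*

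We can take $v=O(\log(N+1))$. The gate, the horizon, and the number of actions are then all polylogarithmic in the episode budget.

### 7.2 The Characterization

A *parametric family* is a sequence of classes $(\mathcal F_d)_{d\ge1}$ whose supremum-norm covers at scale $\alpha$ have log-size $\operatorname{poly}(d,\log(1/\alpha))$.

The family is *closed under gating* if, for all $d$ and $k$, there are $d'\le\operatorname{poly}(d,k)$ and a map $\iota$ between the domains with $\mathcal F_d^{[k]}\subseteq\{f\circ\iota:f\in\mathcal F_{d'}\}$.

It is *query-efficient* if it has learners that use $\operatorname{poly}(d,H,A,1/\varepsilon)$ episodes and $\operatorname{poly}(d,H,A,\log(1/\varepsilon))$ expected queries.

**Theorem 8 (Characterization).** *A parametric family is query-efficient if $\mathfrak s(\mathcal F_d,\varepsilon)\le\operatorname{poly}(d,\log(1/\varepsilon))$. For a family closed under gating, this condition is also necessary.*

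Table 1 gives examples, which are verified in Appendix E.

| Class containing $Q^*$ | Relevant property | Query-efficient? |
|---|---|---|
| Linear in dimension $d$ | $\theta\le d$ | Yes |
| One leaky ReLU of fixed slope $\alpha$ | $\theta\le d/\alpha$ | Yes |
| Linear with one change point | $\mathfrak s=O(d\log(1/\varepsilon))$, exponential eluder dimension | Yes |
| Linear with two change points | $\mathfrak s\ge\min(2^d,\lfloor1/\varepsilon\rfloor)$ | No |
| $d$-sparse linear in dimension $2^d$ | $\mathfrak s\ge\min(2^d,\lfloor1/\varepsilon\rfloor)$ | No |
| One ReLU | Realizes instances of Theorem 6 | No |

*Table 1: Similar classes can fall on opposite sides.*

## 8. Conclusion

We have shown that the star number determines, up to polynomial factors and in families closed under gating, whether rewards can replace nearly all of a mentor's advice. When they can, realizability is enough for $\sqrt T$ regret.

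The results have limits. The algorithms enumerate a cover, so they are not computationally efficient. The mentor must be nearly optimal. We do not know whether the factor $A$ is needed in the query bound. That bound is tight in the worst case over classes, but it need not be tight for a particular class. Finally, Theorem 7 uses the tolerance in our definition of realizability. Under exact realizability, our proof of it applies only to stars whose off-diagonal differences are zero.

## Appendix A. First Reduction Proofs

**Proof of Theorem 2.** Consider a query at $s$ with answer $a^m$. The weight removed is the weight that rejects $a^m$. The weight added is at most the weight that rejects $\pi_k(s)$. By the choice of $\pi_k$, the second quantity is at most the first. So the total weight never exceeds $M$.

The weight of $f^*$ is never removed, and it doubles at every query made at an error. There are therefore at most $\log_2M$ such queries.

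Let $X_k=1$ if $\pi_k$ is $\varepsilon/2$-optimal or call $k$ queries at an error. Let $X_k=0$ otherwise. Then $\Pr[X_k=1\mid\text{past}]\ge p$, so $\sum_kX_k$ stochastically dominates $\operatorname{Bin}(K,p)$. If no $\pi_k$ is $\varepsilon/2$-optimal, then $\sum_kX_k\le\log_2M\le Kp/2$. By the Chernoff bound, this has probability at most $e^{-Kp/8}\le\delta/2$.

By Hoeffding's inequality, all evaluations are accurate to $\varepsilon/4$ with probability at least $1-\delta/2$. The output is then within $\varepsilon/2$ of the best $\pi_k$. ∎

## Appendix B. Second Reduction Proofs

### B.1 Proof Notation

Fix a policy $\pi$ with $V^*-V^\pi>\varepsilon/2$.

1. For the analysis, run step 1 of Algorithm 2 at all levels $0,\dots,J$. The resulting data are independent of $\hat\jmath$.
2. Let $\mathbb E_j$ and $\Pr_j$ refer to a fresh level-$j$ probe, given $\mathcal F_j$. Let $I_h$ indicate that step $h$ is live.
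3. Let $G_j=\mathbb E_j\sum_hI_h\Delta(s_h,\pi(s_h))$.
4. Let $\nu_j(s,a)$ be the probability that the probe yields a sample at $(s,a)$. We also view $\nu_j$ as a measure on labels.
5. Let $w_{j+1}(s)=\max_{a\in\mathcal A_j(s)}\max_{f\in\mathcal F_{j+1}}|f(s,a)-f^*(s,a)|$.

The choice of $J$ gives $\varepsilon/11<r_J\le\varepsilon/(2e)$. In particular, $5H\zeta\le r_j/2$ for all $j\le J$.

### B.2 Proof

Lemma 9 identifies the level that we hope to guess. Lemma 10 bounds the bias of the returns. Lemma 11 turns this into a bound on magnitudes, and Lemma 12 turns that into a bound on frequency. Lemma 13 bounds the cost in reward.

**Lemma 9.** *For every function $g\ge0$ on states, $\mathbb E_j\sum_hI_hg(s_h)$ is nonincreasing in $j$. The level $j^*=\min\{j\le J:G_j\ge r_j\}$ exists, and $G_j\le2r_j$ for all $j\le j^*$.*

*Proof.* Couple probes at levels $j$ and $j+1$ using the same proposals and the same randomness in the environment. We have $\mathcal A_{j+1}(s)\subseteq\mathcal A_j(s)$. So whenever a step is live at level $j+1$, it is live at level $j$ and has the same state. This proves monotonicity.

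With probability $(1-1/H)^{h-1}\ge1/e$, nothing is proposed before step $h$. Given this event, $s_h$ has its distribution under $\pi$. By (1), $G_J\ge(V^*-V^\pi)/e>r_J$, so $j^*$ exists.

At each step, a probe plays $\pi(s_h)$ with conditional probability at least $1/2$. Thus (1) gives $G_0\le2=2r_0$. For $1\le j\le j^*$, we have $G_j\le G_{j-1}<r_{j-1}=2r_j$. ∎

**Lemma 10.** *A sample at $(s,a)$ has conditional mean $\mathbb E[Y]=Q^\pi(s,a)$. For every function $g\ge0$ on state-action pairs,*

$$\mathbb E_j\sum_hI_h\sum_{a\in\mathcal A_j(s_h)}g(s_h,a)\le eHA\int g\,d\nu_j.\tag{2}$$

*Moreover,*

$$\int(Q^*-Q^\pi)\,d\nu_j\le G_j.\tag{3}$$

*Proof.* Proposals are independent of the environment, and after the last one the probe follows $\pi$. This gives the first claim. For $s$ in layer $h$ and $a\in\mathcal A_j(s)$,

$$\nu_j(s,a)=\Pr\nolimits_j[I_h=1,\ s_h=s]\cdot\frac1{HA}\Big(1-\frac1H\Big)^{H-h}.$$

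The last factor is at least $1/e$, which gives (2).

The integral in (3) is the expected sum of the gaps of $\pi$ after the sampled step, counted only in probes that yield a sample. Every step of such a probe is live. Hence each of these gaps is also counted in $G_j$. ∎

Let $T_j(f,\sigma)=\int\sigma\cdot(f-Q^\pi)\,d\nu_j$. This is the mean of the test statistic at level $j$. Let $\mathcal E$ be the event that, at every level $j$, every statistic is within $r_j$ of its mean.

Each probe contributes a term in $[-2,2]$, and there are at most $M^3$ pairs $(f,\sigma)$. Given the earlier levels, Hoeffding's inequality bounds the failure probability at level $j$ by

$$2M^3e^{-n_jr_j^2/8}\le\frac1{2(J+1)}.$$

Therefore $\Pr[\mathcal E]\ge1/2$.

**Lemma 11 (Magnitude).** *On $\mathcal E$, for every $j\le j^*$, we have $f^*\in\mathcal F_{j+1}$ and*

$$\mathbb E_j\sum_hI_hw_{j+1}(s_h)\le30HA\theta r_j.$$

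*Proof.* Since $Q^*\ge Q^\pi$, inequality (3) and Lemma 9 give $|T_j(f^*,\sigma)|\le\zeta+G_j\le3r_j$. So $f^*$ passes every test at every level up to $j^*$.

For $f\in\mathcal F_{j+1}$, take $\sigma=\operatorname{sign}(f-f^*)$. Then

$$\|f-f^*\|_{\nu_j}=T_j(f,\sigma)-T_j(f^*,\sigma)\le5r_j+3r_j.$$

Apply the definition of $\theta$ with center $f^*$ and radius $11r_j\ge\varepsilon$. This gives

$$\int\max_{f\in\mathcal F_{j+1}}|f-f^*|\,d\nu_j\le11\theta r_j.$$

The claim follows from (2) and $11e<30$. ∎

**Lemma 12 (Frequency).** *Condition on data in $\mathcal E$ and on $\hat\jmath=j^*$. Then step 3 queries at an error with probability at least $1/(1024HA\theta)$.*

*Proof.* Write $j=j^*$ and $r=r_j$. For $f\in\mathcal F_{j+1}$, both $\pi(s)$ and the maximizers of $f(s,\cdot)$ lie in $\mathcal A_j(s)$. Also $f^*\in\mathcal F_{j+1}$. Hence

$$\Delta_{f^*}(s,\pi(s))\le U(s)\le\Delta(s,\pi(s))+2\zeta+2w_{j+1}(s).$$

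The upper bound and Lemma 11 give

$$\mathbb E_j\sum_hI_hU(s_h)\le2r+2H\zeta+60HA\theta r\le64HA\theta r.\tag{4}$$

At a state that is not an error, $\Delta_{f^*}(s,\pi(s))\le3\zeta$. So the lower bound on $U$ implies that $U(s)\mathbf 1\{s\text{ is an error}\}\ge\Delta(s,\pi(s))-5\zeta$ for all $s$. Thus

$$\mathbb E_j\sum_hI_hU(s_h)\mathbf 1\{s_h\text{ is an error}\}\ge G_j-5H\zeta\ge r/2.\tag{5}$$

Let $n=\lceil1/(32A\theta r)\rceil$. By (4), one probe raises an alarm with probability at most $16A\theta r$. Each of the $n$ probes therefore begins with no earlier alarm with probability at least $1-16(n-1)A\theta r\ge1/2$. This event is independent of the probe itself.

Given the trajectory of a probe, its alarms are independent. Each has probability at most $1/(2H)$, since $U\le2$. So each step is preceded by no alarm in the same probe with probability at least $1/2$. By (5), the first alarm occurs at an error with probability at least

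$$n\cdot\frac12\cdot\frac12\cdot\frac{r/2}{4H}\ge\frac1{1024HA\theta}.\qquad∎$$

**Lemma 13 (Cost).** *On $\mathcal E$, for every $j\le j^*$, we have $V^*-\mathbb E_j[R]\le130A\theta r_j$.*

*Proof.* The claim is trivial for $j=0$. For $j\ge1$, split the sum in (1) into three parts.

Live steps that play $\pi(s)$ contribute at most $G_j\le2r_j$.

A live step plays another action $a$ with conditional probability at most $1/H$. This action maximizes some $f\in\mathcal F_j$. Both $a$ and the maximizers of $f^*$ lie in $\mathcal A_{j-1}(s)$, so $\Delta(s,a)\le2\zeta+2w_j(s)$. By Lemmas 9 and 11, these steps contribute at most

$$2\zeta+60A\theta r_{j-1}\le r_j+120A\theta r_j.$$

All remaining steps follow a refusal. A live step at $s$ has a refusal with conditional probability at most $1/H$. The later gaps then have expected sum $(Q^*-Q^\pi)(s,\pi(s))$. By (2) and (3), these steps contribute at most $eAG_j\le6Ar_j$. Adding the three parts proves the lemma. ∎

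**Proof of Theorem 3.** The episode count is dominated by a geometric sum, which is $O(L/r_J^2)=O(L/\varepsilon^2)$. Since $\hat\jmath$ is independent of the data,

$$\Pr[\mathcal E\text{ and }\hat\jmath=j^*]\ge\frac1{2(J+1)}.$$

Lemma 12 now gives the stated $p$. On this event, every episode actually played is a probe of level at most $j^*$. By Lemma 13, the total cost is $O(\sum_{j\le J}A\theta L/r_j)=O(A\theta L/\varepsilon)$. ∎

## Appendix C. Third Reduction Proofs

**Proof of Theorem 5.** Call one iteration of Algorithm 3 a *stage*. If a stage with $\varepsilon<1/2$ begins, then step 1 of the previous stage has finished. Hence

$$T\ge\frac{CKA\theta\Lambda}{4\varepsilon^2}.\tag{6}$$

Every stage that begins thus has $\varepsilon\ge T^{-1/2}$. So the cover, $\theta$, and $p$ are valid in every stage, and there are at most $\log_2T$ stages. Each makes at most $K=O(HA\theta\Lambda\log T)$ queries, which proves the query bound.

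Since $\theta\le2\sqrt T$, the quantities $L$, $\ln K$, and $\ln(1/p)$ are all $O(\Lambda)$. Every call or evaluation therefore lasts $O(\Lambda/\varepsilon^2)$ episodes.

We use the maximal Azuma inequality in the following form. Over $n$ episodes, all partial sums of $\mathbb E[R_t\mid\text{past}]-R_t$ have absolute value $O(\sqrt{n\Lambda})$, except with probability $\min(p/2,T^{-2})$.

For the analysis, let the last stage run to completion. Suppose that a stage starts with a $2\varepsilon$-optimal policy, as the first stage does. We claim that, except with probability $3T^{-2}$, it ends with an $\varepsilon$-optimal policy and every prefix of it satisfies $\sum_t(V^*-R_t)=O(KB)$.

*Step 1.* Except with probability $T^{-2}$, we have $|v-V^*|\le3\varepsilon$ and every prefix of this step loses $O(KB)$. Condition on this event.

*Calls.* Consider a call on a policy that is not $\varepsilon/2$-optimal, and imagine running it without a cutoff. With probability at least $p/2$, the event of Theorem 3 and the Azuma bound both hold. Every partial sum of $v-R_t$ is then at most

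$$3\varepsilon\cdot O(\Lambda/\varepsilon^2)+O(A\theta\Lambda/\varepsilon)+O(\Lambda/\varepsilon).$$

These constants do not depend on $C$, so the sum is at most $B$ for large $C$. The call is then not cut off. Thus the finder with a cutoff has success probability at least $p/2$.

*Evaluations.* Imagine completing every evaluation. By the proof of Theorem 2, except with probability $T^{-2}$, some candidate is $\varepsilon/2$-optimal and all averages are accurate to $\varepsilon/4$. For the first such candidate, all partial sums of $v-R_t$ are $O(\Lambda/\varepsilon)$, except with probability $T^{-2}$. Its evaluation is then not cut off, so the selected policy is $\varepsilon$-optimal.

*Loss.* By the cutoff rule, every prefix of every call or evaluation satisfies

$$\sum_t(V^*-R_t)\le B+1+3\varepsilon\cdot O(\Lambda/\varepsilon^2)=O(B).$$

There are $2K$ calls and evaluations. This proves the claim.

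By induction, all stages satisfy the claim except with probability $3T^{-2}\log_2T$. This exception adds $O(1)$ to the regret. Otherwise the total loss is $O(KA\theta\Lambda/\varepsilon)$, where $\varepsilon$ belongs to the last stage. By (6), this is $O(\sqrt{KA\theta\Lambda T})$. If there is only one stage, the same bound holds because the loss is also at most $T$. Substituting the value of $K$ finishes the proof. ∎

## Appendix D. Lower Bound Proofs

In both constructions, a state records the starting point and all actions taken so far. An episode that ends early is padded with zero-reward states. The mentor is exactly optimal.

### D.1 Proof of Theorem 6

*The instances.* There are $D$ blocks. Each has $m$ corridors, and each corridor has $n$ doors in sequence. An episode starts at the beginning of a uniformly random corridor of a uniformly random block. At a door, action 0 walks on and action 1 enters. The $\ell$ actions after entering spell a key, and then the episode ends.

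Each block has one secret door and one secret key in $\{0,1\}^\ell$. Spelling that key behind that door pays $\rho=4m\varepsilon$. Nothing else pays. Thus $V^*=4\varepsilon$.

The mentor answers 0 unless 1 is the only optimal action. In particular, it answers 0 everywhere except at or behind a secret door.

Let $z(s,a)=(s,a)$, and let $\mathcal F$ consist of the functions $Q^*$ of these instances. Their values lie in $[0,\rho]$, so $\theta(\mathcal F,\varepsilon)\le\rho/\varepsilon=4m$.

*The bound.* Draw all secrets independently and uniformly. For block $b$, append a test episode that runs the output policy from the corridor containing that block's secret door. Let $S_b$ be the event that the test episode is paid. The expected value of the output is $4\varepsilon D^{-1}\sum_b\Pr[S_b]$. It is also at least $\frac23\cdot3\varepsilon$. Hence $D^{-1}\sum_b\Pr[S_b]\ge1/2$.

Fix $b$. Couple the real run with a *null run*, in which block $b$ never pays and its mentor always answers 0. The null training run is independent of the secrets of block $b$. The null test episode is independent of its key.

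The runs agree until the learner queries at or behind the secret door of block $b$, or spells its key. In the null run, one of the first $\lfloor mn/8\rfloor$ queries in block $b$ is at or behind that door with probability at most $1/8$. One of the $N+1$ episodes spells the key with probability at most $(N+1)2^{-\ell}\le1/8$.

Let $q_b$ count the real queries in block $b$. We have shown that

$$\Pr[S_b]\le\tfrac14+\Pr[q_b>mn/8].$$

Summing over $b$ gives $\sum_b\Pr[q_b>mn/8]\ge D/4$. Therefore $\mathbb E\sum_bq_b\ge mnD/32$. Some choice of secrets attains this average. ∎

### D.2 A Linear Lock

Let $\gamma(t)=\frac12(1+(1-t/v)^2)$ on $[0,v]$. This function is decreasing, with $\gamma(0)=1$, $\gamma(v/4)=25/32$, and $\gamma(v)=1/2$. It is log-convex, because $\ln(1+y^2)$ has second derivative $2(1-y^2)/(1+y^2)^2\ge0$ on $[0,1]$.

A *configuration* $y$ consists of a stake $\beta$, a base point $x\in\{\pm1\}^v$, a set $I\subseteq[v]$, and a count of commits. Its *position* is $x$ with the coordinates in $I$ flipped. Initially $\beta=1$, $x=(1,\dots,1)$, and $I=\emptyset$. There are $v+1$ actions:

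1. *Flip $i$* is legal if $i\notin I$. It adds $i$ to $I$.
2. *Commit* is legal if $|I|\ge v/4$. It multiplies $\beta$ by $\gamma(|I|)$, moves $x$ to the current position, and empties $I$.

Write $ya$ for the result of action $a$. A configuration is *final* after $v$ commits. Any $v(v+1)$ legal actions suffice to reach one.

For a key $\kappa\in\{\pm1\}^v$, let $b=|\{i\notin I:x_i\ne\kappa_i\}|$ and $c=|\{i\in I:x_i=\kappa_i\}|$. The position is at Hamming distance $b+c$ from $\kappa$. Call $y$ *close* if $b+c<v/4$. Define

$$\Phi_\kappa(y)=\beta\,\gamma(|I|+b)\,\gamma(c),$$

and set $\Phi_\kappa(ya)=0$ when $a$ is illegal.

**Lemma 14.**

1. *For every non-final $y$ and every $a$, $\Phi_\kappa(ya)\le\Phi_\kappa(y)$. If $y$ is also not close, some action gives equality.*
2. *If $y$ is final, then $\Phi_\kappa(y)\le e^{-v/8}$.*
3. *There are $\phi_y,w_\kappa\in\mathbb R^{v^4}$ of norm at most 1 with $\Phi_\kappa(y)=v^2\langle\phi_y,w_\kappa\rangle$. The vector $\phi_y$ does not depend on $\kappa$.*

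*Proof.* A legal flip of a coordinate with $x_i\ne\kappa_i$ preserves both $|I|+b$ and $c$. Any other legal flip increases both. A commit gives the value $\beta\gamma(|I|)\gamma(b+c)$. Since $c\le|I|$, log-convexity gives

$$\frac{\gamma(c+b)}{\gamma(c)}\le\frac{\gamma(|I|+b)}{\gamma(|I|)}.$$

So a commit does not increase $\Phi_\kappa$, and it preserves $\Phi_\kappa$ when $b=0$. If $b>0$, some flip preserves $\Phi_\kappa$. If $b=0$ and $y$ is not close, then $|I|\ge c\ge v/4$, so a commit is legal. This proves part 1.

A final configuration has $\beta\le(25/32)^v\le e^{-v/8}$, which proves part 2.

The counts $b$ and $c$ are affine in $\kappa$. Thus $\kappa\mapsto\Phi_\kappa(y)$ is a polynomial of degree at most 4 on the cube, with values in $[0,1]$. Let $\phi_y$ list its Fourier coefficients. By Parseval's identity, $\|\phi_y\|_2\le1$. Let $w_\kappa$ list the at most $v^4$ multilinear monomials of degree at most 4, each divided by $v^2$. Padding both vectors with zeros proves part 3. ∎

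### D.3 Proof of Theorem 7

*The instances.* Write $\mathfrak s=\mathfrak s(\mathcal F,\varepsilon)$. Take a star of this size with parameter $\lambda\ge\varepsilon$, and keep its first $m$ points. Define

$$\sigma_i=\operatorname{sign}(f_i(z_i)-f_0(z_i)),\qquad\rho_i=\frac{|f_i(z_i)-f_0(z_i)|}{2v^2},\qquad\varepsilon'=\frac{200H\lambda}{v^2}.$$

Then $\varepsilon'\ge\varepsilon$, and

$$1\ge\rho_i\ge\frac{\mathfrak s\lambda}{2v^2}\ge8m\varepsilon'.\tag{7}$$

An episode starts in one of $m$ copies of the lock, chosen uniformly. An instance is specified by an active copy $i$ and a key $\kappa$ to which the initial configuration is not close.

An illegal action ends the episode without reward. In copy $i$, reaching a close or final configuration $y$ ends the episode with a $\operatorname{Bernoulli}(\rho_i\Phi_\kappa(y))$ reward. The other copies never pay and ignore closeness. They end at final configurations, and their mentor always gives one fixed answer.

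*Realizability.* By Lemma 14 and backward induction, $V^*(y)=\rho_i\Phi_\kappa(y)$ in copy $i$ whenever $y$ is neither close nor final. It follows that $Q^*(y,a)=\rho_i\Phi_\kappa(ya)$ throughout that copy. In the other copies, $Q^*=0$.

Label action $a$ at configuration $y$ of copy $j$ by $(z_j,f_0(z_j),\sigma_j\phi_{ya})$. Use $\phi=0$ for illegal actions and padding states. These labels do not depend on the instance.

The member of $\mathcal F^{[v^4]}$ given by $(f_i,w_\kappa)$ equals $Q^*$ in copy $i$. Elsewhere its absolute value is at most $\lambda/(2v^2)=\varepsilon'/(400H)$. So the instance is $\varepsilon'$-realizable.

*The bound.* Draw $i$ and an eligible key independently and uniformly. At least half of all keys are eligible. By Hoeffding's inequality, any fixed configuration is close with probability at most $2e^{-v/8}$.

Append a test episode that runs the output policy in copy $i$. Let $X$ be the value of $\Phi_\kappa$ when it ends. Given the instance and the output policy, the policy's value is $\rho_i/m$ times the conditional mean of $X$. Also $V^*\ge\rho_i/(2m)$. By (7), this conditional mean is at least $3/8$ for an $\varepsilon'$-optimal policy. Hence $\mathbb E[X]\ge\frac23\cdot\frac38=\frac14$.

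Couple the run with a null run in which no copy is active. The null training run is independent of $(i,\kappa)$, and the null test episode is independent of $\kappa$. Consider three events:

1. One of the first $\lfloor m/16\rfloor$ null queries is in copy $i$. This has probability at most $1/16$.
2. The null run reaches a close configuration. This has probability at most $2(N+1)He^{-v/8}$.
3. A final configuration pays during real training. This has probability at most $Ne^{-v/8}$.

Let $q$ be the number of real queries. If none of the three events occurs and $q\le m/16$, then the runs agree and $X\le e^{-v/8}$. Therefore

$$\tfrac14\le\Pr[q>m/16]+\tfrac1{16}+3(N+1)He^{-v/8}\le\Pr[q>m/16]+\tfrac18.$$

This gives $\mathbb E[q]\ge m/128$. Some instance attains this average. ∎

### D.4 Proof of Theorem 8

Sufficiency follows from Lemma 1 and Theorem 4 with $\delta=1/3$.

For necessity, fix $d$ and $\varepsilon$. By closure and query-efficiency, for every $\varepsilon'\in[\varepsilon,1/2]$ there is a learner for $(\mathcal F_d^{[v^4]},\varepsilon')$ with $H=v(v+1)$ and $A=v+1$. It uses at most $N=\operatorname{poly}(d,v,1/\varepsilon)$ episodes and $q=\operatorname{poly}(d,v,\log(1/\varepsilon))$ expected queries.

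For a large constant $C'$, the choice $v=\lceil C'\ln(2d/\varepsilon)\rceil$ satisfies the hypothesis of Theorem 7. That theorem gives

$$\mathfrak s(\mathcal F_d,\varepsilon)\le3200H(128q+1)=\operatorname{poly}(d,\log(1/\varepsilon)).\qquad∎$$

## Appendix E. Complexity Measures and Examples

### E.1 Proof of Lemma 1

Let $m=\mathfrak s(\mathcal F,\varepsilon)+1$. Fix $\nu$, $f_0$, and $r\ge\varepsilon$, and let $W(z)$ be the integrand in the definition of $\theta$. For $t\ge mr$, let $P=\nu(W>t)$. We claim that $P\le4m^2r/t$.

Suppose not, and put $\lambda=t/m\ge\varepsilon$. For each $z$ with $W(z)>t$, choose $f_z\in\mathcal F$ with $\|f_z-f_0\|_\nu\le r$ and $|f_z(z)-f_0(z)|>t$. Draw $2m$ independent points from $\nu$ conditioned on $W>t$.

Call an ordered pair of distinct indices $(i,j)$ *bad* if $|f_{z_i}(z_j)-f_0(z_j)|>\lambda$. By Markov's inequality, each pair is bad with probability at most $r/(P\lambda)<1/(4m)$. So some draw has fewer than $m$ bad pairs. Delete one point from each bad pair. Any $m$ of the remaining points form a star, which is a contradiction.

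Since $W\le2$, integrating the tail bound gives

$$\int W\,d\nu\le mr+4m^2r\ln(2/\varepsilon)\le5m^2r\ln(2/\varepsilon).\qquad∎$$

### E.2 The Entries of Table 1

All feature and parameter vectors below have norm at most 1. Standard volume bounds show that each family is parametric.

*Linear functions and leaky ReLUs.* A subspace of $L_1(\nu)$ of dimension at most $d$ has an Auerbach basis $(e_i)$. This is a basis whose vectors and coordinate functionals all have norm 1. Every $g$ in the subspace then satisfies $|g|\le\|g\|_\nu\sum_i|e_i|$ on the support of $\nu$. Integrating gives $\theta\le d$. Composing with a link whose slopes lie in $[\alpha,1]$ changes differences by a factor in $[\alpha,1]$, so then $\theta\le d/\alpha$.

*Change points.* With $c$ change points, a label is $(x,\phi_0,\dots,\phi_c)$ with $x\in[2^d]$ and $\phi_t\in\mathbb R^d$. The function value is $\langle\phi_t,w\rangle$, where $t$ is the number of change points that are at most $x$. For $c=1$, the class contains all thresholds on $[2^d]$, so its eluder dimension is exponential in $d$.

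Take a star of size $m\ge2$ for $c=1$. Split its indices into four groups according to the pieces that $f_0$ and $f_i$ use at $z_i$. Within a group, $f_0$ always uses the same piece. Order the group by increasing $x$ if $f_i$ uses the left piece, and by decreasing $x$ otherwise. Then $f_i$ uses the same piece at $z_i$ and at all earlier points.

On these points, $f_i-f_0$ is linear in a fixed set of $2d$ features. Its Euclidean norm over the earlier points is at most $\lambda\sqrt m$. Its absolute value at $z_i$ exceeds $\lambda\sqrt m$. Each group is therefore an eluder sequence at a scale of at least $\varepsilon$. For linear functions with bounded features and parameters, such a sequence has length $O(d\log(1/\varepsilon))$ (Russo and Van Roy, 2013).

*Two change points and sparse vectors.* Each class contains the zero function and the indicators of $2^d$ individual labels, when restricted to those labels. Taking $\lambda=1/m$ gives stars of the stated size. These families, like the linear and one-change-point families, are closed under gating because

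$$\tfrac12(\langle\phi,w\rangle-c)\langle\phi',w'\rangle=\Big\langle\tfrac{(\phi,-c)}{\sqrt2}\otimes\phi',\ \tfrac{(w,1)}{\sqrt2}\otimes w'\Big\rangle.$$

If $w$ is $d$-sparse and $w'\in\mathbb R^k$, the new parameter is $(d+1)k$-sparse. Theorem 8 with $\varepsilon=2^{-d}$ shows that neither family is query-efficient.

*One ReLU.* Take $n=D=1$ in Theorem 6. Then $Q^*(s,a)=\rho$ if the history including $a$ follows the secret path, and $Q^*(s,a)=0$ otherwise.

At each of the $\ell+1$ depths, assign the histories unit vectors with pairwise inner products at most $1/2$. Random sign vectors achieve this in dimension $O(\ell+\log m)$. Let $w$ concatenate the vectors of the secret path and a final 1, divided by $\sqrt{\ell+2}$. Let $\phi(s,a)$ contain its own vector in the block for its depth and a final $-1/2$, divided by $\sqrt2$.

Then $\max(0,\langle\phi,w\rangle)=Q^*$ for $\rho=1/(2\sqrt{2\ell+4})$. At accuracy $\varepsilon=\rho/(4m)$, Theorem 6 gives $\Omega(1/(\varepsilon\sqrt\ell))$ queries in dimension $O(\ell(\ell+\log m))$. For any polynomial episode budget, we can take $\ell=O(\log m)$. Letting $m\to\infty$ shows that the family is not query-efficient.

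## References

Amortila, P., Jiang, N., Madeka, D., and Foster, D. P. (2022). A few expert queries suffices for sample-efficient RL with resets and linear value approximation. *NeurIPS*. arXiv:2207.08342.

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2.

Beygelzimer, A., Dasgupta, S., and Langford, J. (2009). Importance weighted active learning. *ICML*.

Devroye, L., and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Foster, D. J., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.

Foster, D. J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.

Hanneke, S. (2007). A bound on the label complexity of agnostic active learning. *ICML*.

Hanneke, S., and Yang, L. (2015). Minimax analysis of active learning. *JMLR*, 16.

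Jin, C., Liu, Q., and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.

Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S. P., Ma, C., and Srebro, N. (2025). Learning to answer from correct demonstrations. arXiv preprint.

Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Langberg, M., and Schulman, L. J. (2010). Universal ε-approximators for integrals. *SODA*.

Li, G., Chen, Y., Chi, Y., Gu, Y., and Wei, Y. (2021). Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. *NeurIPS*. arXiv:2105.08024.

Li, G., Kamath, P., Foster, D. J., and Srebro, N. (2022). Understanding the eluder dimension. *NeurIPS*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

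Mhammedi, Z., Foster, D. J., and Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.

Plaut, B., Liévano-Karim, J., Zhu, H., and Russell, S. (2026). Safe learning under irreversible dynamics via asking for help. *JMLR*, 27.

Plaut, B., Zhu, H., and Russell, S. (2025). Avoiding catastrophe in online learning by asking for help. *ICML*.

Ross, S., Gordon, G., and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.

Russo, D., and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Sakaue, S. (2026). Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

Sekhari, A., Sridharan, K., Sun, W., and Wu, R. (2023). Selective sampling and imitation learning via online regression. *NeurIPS*. arXiv:2307.04998.

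Viano, L., Moulin, A., Huang, A., Cevher, V., Amortila, P., and Foster, D. J. (2026). When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.

Wang, Y., Wang, R., and Kakade, S. (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*.

Weisz, G., Amortila, P., and Szepesvári, Cs. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*. arXiv:2010.01374.

Weisz, G., Szepesvári, Cs., and György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*. arXiv:2110.02195.
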